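# The Price of a Lie in Generalized Ulam's Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Peczarski's generalization of Ulam's game, Paul has to find the value of a function of $k$ arguments, and each question concerns a single argument. We ask how many extra questions $l$ lies can cost when $n$ questions suffice without lies. For one argument and one lie the answer is about $\log_2 n$. We show that for fixed $k\ge2$ and $1\le l=o(n)$ the worst case over all functions is $(1+o(1))\,c_l\sqrt{kn}$, where $c_0=0$ and $c_l>0$ solves $c_l(c_l-c_{l-1})=2$. Thus with two arguments one lie can cost $(2+o(1))\sqrt n$ questions. For deterministic protocols on a binary broadcast channel with noiseless feedback, and fixed $k\ge2$, the optimal worst-case rate against a fraction $\varepsilon\to0$ of adversarial errors is therefore $1-(2+o(1))\sqrt{k\varepsilon}$.

## 1 Introduction

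We study a game introduced by Peczarski [1]. A function $f$ of $k$ arguments is given, each ranging over a finite set. Paul asks questions "is $x_i\in S$?", choosing $i$ and $S$ adaptively. Carole answers so that some tuple $(x_1,\dots,x_k)$ contradicts at most $l$ of her answers. Paul wins when $f$ is constant on all such tuples.

Let $Q(f,l)$ be the number of questions he needs. Let $Q_k(n,l)$ be the maximum of $Q(f,l)$ over all $k$-argument functions with $Q(f,0)\le n$. Peczarski asked whether a constant fraction of lies costs only a constant factor. We return to Ulam's own question: what does one lie cost, or $l$ lies?

For $k=1$ and fixed $l$ the cost is $l\log_2n+O(1)$ [2, 3]. For fixed $k\ge2$ and $1\le l\le n$ we prove that
$$Q_k(n,l)=n+c_l\sqrt{kn}\,\bigl(1+O((l/n)^{1/24})\bigr).$$
Here $c_0=0$ and $c_l$ is the positive root of $c_l(c_l-c_{l-1})=2$, so $c_1=\sqrt2$. From now on, constants in $O(\cdot)$ depend only on $k$.

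**Lemma 1.** *The sequence $c_l$ increases, $2l\le c_l^2\le4l$, and $c_l\sim2\sqrt l$.*

*Proof.* We have $c_{l-1}=c_l-2/c_l$. Hence $c_l^2-c_{l-1}^2=4-4/c_l^2$, which lies in $[2,4]$ and tends to $4$. $\square$

A strategy for Paul is the same as a deterministic protocol of the following kind [1]. One processor at a time broadcasts a bit, and an adversary may invert it. Everybody, including the sender, sees the result. The visible bits determine the next sender and the output. Letting first $n\to\infty$ and then the error fraction $\varepsilon\to0$, we obtain the rate stated in the abstract.

The closest earlier results concern two processors. With feedback, Pankratov [4] obtains rate $1-O(\sqrt\varepsilon)$ against random errors. Gelles and Haeupler [5] obtain $1-\Theta(\varepsilon\log\frac1\varepsilon)$ against adversarial errors, using randomization, for protocols which alternate after every bit. Efremenko, Gelles and Haeupler [6] show that the threshold for the error fraction is $1/3$.

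Without feedback, Kol and Raz [7] prove a rate loss of square-root type when the order of speaking is fixed in advance. Haeupler [8] achieves $1-O(\sqrt\varepsilon)$ against random errors and conjectures that this is optimal. Haeupler and Velingker [9, Section 5] explain why a loss of order $\sqrt\varepsilon$ is unavoidable if the redundant bits occupy known positions. Our lower bound allows feedback, an adaptive order of speaking and arbitrary questions. We know of no earlier bound of order $\sqrt{nl}$ in this setting.

Paul's strategy is a version of Schulman's rewinding method [10]: from time to time he checks every argument. The work lies in showing that each check costs a whole question. A check carries almost no information, so he might hope to hide it inside other questions. To exclude this, we measure sets of inputs by submeasures under which a set that is not too small regains value *exactly* one in most subtrees. The construction draws on pathological submeasures defined by coverings [11, 12] and on round elimination [13]. The hard function is pointer jumping on a tree, as in [7]. All proofs are self-contained.

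## 2 Submeasures on a Tree

Fix $k\ge2$ and an even integer $t$ which is sufficiently large in terms of $k$. Put
$$\kappa=t^5,\quad s=t^6,\quad w=t^{10},\quad D=3t^5,\quad J=t^9,\quad M=2^w.$$

Take a complete $M$-ary tree whose levels are owned by the arguments $1,\dots,k$ in cyclic order. The sons of $v$ are $vm$, where $m\in[M]=\{1,\dots,M\}$ is called a *message*. An input of argument $i$ labels each internal node owned by $i$ with a message. The value of $f$ is the leaf reached by following the labels from the root. Without lies, $w$ questions per level suffice.

In this section we fix one argument and call the internal nodes *own* or *foreign* accordingly. Let $X_v$ be the set of labelings of the own nodes in the subtree of $v$. For $x\in X_v$, let $x[m]$ be its restriction to the subtree of $vm$.

- If $v$ is foreign, then $X_v=\prod_mX_{vm}$. For $A\subset X_v$ we put $A[m]=\{x[m]:x\in A\}$.
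- If $v$ is own, we define $A[m]$ in the same way, but use only those $x\in A$ which label $v$ with $m$.

**Definition 1.** A *submeasure* on a finite set is a monotone, subadditive function from its subsets to $[0,1]$ which vanishes on $\emptyset$. Suppose that certain subsets, called *pieces*, are given prices. They *generate* the submeasure whose value on $A$ is the least total price of a cover of $A$ by pieces, or $1$ if no cover costs less than $1$.

**Definition 2.** For each integer $r\ge0$, called the *debt*, we define a submeasure $G_v^r$ on $X_v$, going up from the leaves. At a leaf, the single point has value $1$. At an own node,
$$G_v^r(A)=\frac1M\sum_mG_{vm}^r(A[m]).$$

Let $v$ be foreign. For $E\subset[M]$, let $\Lambda^r_{v,E}$ be generated by the following pieces. All coordinates mentioned must lie outside $E$.

- **(a)** $\{x:x[m]\in T\}$, at price $\max(G^r_{vm}(T),2^{-s})$. For $r=0$ we also allow, at the same price,
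$$\{x:x[m]\in T\text{ or }x[m']\in N(x[m])\},$$
where $m<m'$ and $G^0_{vm'}(N(y))\le2^{-2s}$ for every $y\in X_{vm}$.
- **(b)** $\{x:x[m]\in T_m\text{ for all }m\in I\}$, where $|I|=2$ and each $G_{vm}^{r+D}(T_m)\le2^{-3s/4}$, at price $2^{-s}$.
- **(c)** Sets of the same form with $|I|=2^{3\kappa}$ and each $G_{vm}^{r+D}(T_m)\le1/8$, at price $2^{-2w}$.

Put $\tau_0=1$ and $\tau_r=1/2$ for $r>0$. Call $B$ *$r$-poor* if $\Lambda^r_{v,E}(B)<\tau_r$ for every $E$ with $|E|\le2^{2s}$. Then $G^r_v$ is generated by the following pieces.

- **(d)** For $1\le j\le J$, every $r'$-poor set, where $r'=\max(0,r+3j-4)$, at price $2^{-j\kappa}$.
- **(e)** If $r=0$, every $B$ with $\Lambda^0_{v,\emptyset}(B)<1$, at price $1/2$.

The pieces describe the situations which Carole wants to avoid. A large value excludes them.

**Lemma 2.** *Let $v$ be foreign, $A\subset X_v$ and $\rho=\Lambda^r_{v,E}(A)$. In parts 1–4, messages are taken outside $E$.*

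1. *If $\rho>2^{-s}$, then $G^r_{vm}(A[m])\ge\rho$ for every $m$.*
2. *Let $\rho>2^{-s}$, $r=0$ and $m<m'$. Let $T$ consist of those $y$ whose fibre $\{x[m']:x\in A,\ x[m]=y\}$ has $G^0_{vm'}$-value above $2^{-2s}$. Then $G^0_{vm}(T)\ge\rho$.*
3. *If $\rho>2^{-s}$, at most one $m$ has $G^{r+D}_{vm}(A[m])\le2^{-3s/4}$.*
4. *If $\rho>2^{-2w}$, fewer than $2^{3\kappa}$ messages have $G^{r+D}_{vm}(A[m])\le1/8$.*
5. *If $G_v^r(A)>2^{-j\kappa}$, with $j$ and $r'$ as in (d), then $\Lambda^{r'}_{v,E'}(A)\ge\tau_{r'}$ for some $E'$ with $|E'|\le2^{2s}$.*
6. *If $G_v^0(A)>1/2$, then $\Lambda^0_{v,\emptyset}(A)=1$.*

*Proof.* If a conclusion failed, $A$ would lie in a single piece whose price is smaller than the value of $A$. In part 2, take $N(y)$ to be the fibre for $y\notin T$ and empty for $y\in T$. $\square$

We must show that the pieces cannot cover everything cheaply. Call a finite list of pairs $(A,r)$ *admissible* if at most one pair has $r=0$ and the others satisfy $\sum2^{-\kappa r}\le1$.

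**Theorem 1.** *For every node $v$ and every admissible list there is a probability measure $\mu$ on $X_v$ with $\mu(A)\le G^r_v(A)$ for all listed pairs. In particular, $G_v^0(X_v)=1$.*

*Proof.* We use induction from the leaves, where the claim is trivial. At an own node, choose the label $m$ uniformly. Draw $x[m]$ from the measure given by induction for the pairs $(A[m],r)$, and choose the rest arbitrarily.

Let $v$ be foreign. For every listed pair with $G_v^r(A)<1$, fix a cheapest cover. We call the pieces of these covers *targets*. Each target has parameters $j$ and $r'$. At most one target has type (e), and we give it $j=1$, $r'=0$. It suffices to obtain $\mu(B)\le2^{-j\kappa}$ for every target $B$.

A target of type (d) coming from $(A,r)$ satisfies
$$j2^{-\kappa r'}\le2^{-j\kappa}\,2^{-\kappa r}\,j2^{\kappa(4-2j)}\le2^{-j\kappa}\,2^{-\kappa r}\,2^{2\kappa}.$$
Summing over each cover and then over the list gives
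$$\sum_Bj2^{-\kappa r'}\le2^{2\kappa+2}.\tag{1}$$
Call a target *exact* if $r'=0$. Exact targets have $j=1$, and there are at most $2^{2\kappa+2}$ of them.

We now cover the targets by pieces of types (a)–(c). A cover of price below $1$ has fewer than $2^s$ pieces of types (a) and (b), and fewer than $2^{2w}$ pieces in all. Its *support* is the set of coordinates mentioned in its pieces of types (a) and (b). We shall choose at most $j\kappa+1$ covers for each target. By (1), the sum of $2^{-\kappa r'}$ over all chosen covers is then at most $2^{3\kappa}$.

*Step 1: exact targets.* Treat them one by one, starting with the target of type (e) if there is one. For each, choose a $\Lambda^0_{v,E}$-cover of price below $1$, where $E$ is the union of the earlier supports. The supports are disjoint. Their union, the set of *reserved* coordinates, has size at most $2^{s+2\kappa+3}\le2^{2s}$, so every choice is possible.

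*Step 2: other targets.* For each of them, choose successively $j\kappa+1$ covers of $\Lambda^{r'}_{v,E}$-price below $1/2$. By merging, we may assume that a cover has at most one piece of type (a) at each coordinate. Such a piece adds $2^{-\kappa r'}$ to the *load* of its coordinate. At each choice, $E$ consists of:

- the reserved coordinates;
- the supports of the earlier covers of the same target;
- the coordinates whose load has reached $1/4$.

The total load is at most $2^{s+3\kappa}$. Hence
$$|E|\le2^{s+2\kappa+3}+J\kappa\,2^{s+1}+2^{s+3\kappa+2}\le2^{2s},$$
and every choice is possible. No load exceeds $1/4+2^{-\kappa}\le1/2$.

For each coordinate $m$ we form a list. It contains the pairs $(T,r')$ from the pieces of type (a) placed at $m$ in Step 2. It also contains the pairs $(T_m,r'+D)$ from all pieces of types (b) and (c) in both steps. The latter contribute at most $2^{2w+3\kappa-\kappa D}\le1/2$ to the sum in the definition of admissibility. So the list is admissible, and it has no pair of debt $0$.

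*Step 3: the measure.* We draw $x[1],\dots,x[M]$ in this order. Each unreserved coordinate is drawn independently, from the measure given by induction for its list.

Let $m$ be reserved by the cover of an exact target. Let $\gamma<1$ be the total price of the pieces of type (a) in that cover. Let $U$ be the union of the sets which these pieces place at coordinate $m$. Each of these is a set $T$ or a set $N(x[m''])$ with $m''<m$, so $U$ is already known. Each piece contributes at most its price, so $G^0_{vm}(U)\le\gamma$. Add $(U,0)$ to the list, take the measure given by induction, and draw $x[m]$ from it conditioned on avoiding $U$.

Call $m$ *heavy* if the pieces of this cover which place their set $T$ at $m$ have total price above $1/2$. Each exact target has at most one heavy coordinate. There, conditioning multiplies probabilities by at most $1/(1-\gamma)$. At the other reserved coordinates $G^0_{vm}(U)\le1/2+2^s2^{-2s}\le3/4$, and the factor is at most $4$. These bounds hold whatever was drawn earlier.

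*Step 4: estimates.* A piece of type (c) has at least $2^{3\kappa-1}$ coordinates which are not heavy. Each meets its condition with conditional probability at most $1/2$. So the pieces of type (c) belonging to one target have total probability at most
$$(J\kappa+1)\,2^{2w}\,2^{-2^{3\kappa-1}}\le2^{-J\kappa-1}.$$

For an exact target, the pieces of type (a) are avoided. There are at most $(1-\gamma)2^s$ pieces of type (b), each of probability at most $16\cdot2^{-3s/2}/(1-\gamma)$. Hence
$$\mu(B)\le2^{4-s/2}+2^{-J\kappa-1}\le2^{-\kappa}.$$

For any other target, each piece of type (a) or (b) has probability at most its price. The union of these pieces within one cover therefore has probability below $1/2$. The $j\kappa+1$ unions depend on disjoint sets of unreserved coordinates, so they are independent. Hence
$$\mu(B)\le2^{-j\kappa-1}+2^{-J\kappa-1}\le2^{-j\kappa}.\qquad\square$$

We also need the Sugeno integral [14]. For a submeasure $\nu$ and a function $p\ge0$, let $\langle p\rangle_\nu$ be the largest $z\in[0,1]$ with $\nu\{p\ge z\}\ge z$.

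**Lemma 3.** *If $p\le p_0+p_1$, then $\langle p\rangle_\nu\le\langle p_0\rangle_\nu+\langle p_1\rangle_\nu$.*

*Proof.* Let $z_0>\langle p_0\rangle_\nu$ and $z_1>\langle p_1\rangle_\nu$. Then
$$\nu\{p\ge z_0+z_1\}\le\nu\{p_0\ge z_0\}+\nu\{p_1\ge z_1\}<z_0+z_1.\qquad\square$$

## 3 Generalized Ulam's Game

**Theorem 2.** *For all $k,n\ge1$ and $l\ge0$,*
$$Q_k(n,l)\le n+c_l\sqrt{kn}+(3k+1)l+k.$$
*For fixed $k\ge2$ and $1\le l\le n$,*
$$Q_k(n,l)\ge n+c_l\sqrt{kn}\,\bigl(1-O((l/n)^{1/24})\bigr).$$

Both proofs use the function $F(a,\lambda)=c_\lambda\sqrt{ka}$, where $a$ is the remaining depth and $\lambda$ is the remaining number of lies. For $\lambda\ge1$ put
$$b(a,\lambda)=F(a,\lambda)-F(a,\lambda-1)=2\sqrt{ka}/c_\lambda .$$
Then $\partial F/\partial a=k/b$. So a lie is worth $b$ questions, and so much progress is worth $k$ extra questions.

### 3.1 Strategy for Paul

Paul takes a strategy tree for the game without lies, with all leaves at depth $n$. He keeps a path from its root as a stack of blocks. Let $a$ be $n$ minus the length of the path. Initially $\lambda=l$.

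In each step he makes a *check*: for every $i$ he asks whether $x_i$ agrees with the answers on the stack.

- If all $k$ answers are "yes", he asks the next $\min(a,\lceil b(a,\lambda)\rceil)$ questions of the tree and pushes them as a block. For $\lambda=0$ he asks all $a$ of them. For $a=0$ the block is empty.
- Otherwise the check *fails*. He removes the top block, if there is one, and decreases $\lambda$ by one.

He stops when $a=0$ and the stack contains $l$ empty blocks.

Fix a tuple which contradicts at most $l$ answers. Call a block *spoiled* if it, or a block below it, contains a lie. The number of failed checks plus the number of spoiled blocks on the stack grows by at most one in a step. It grows only in a step which contains a lie. So at most $l$ checks fail, and Paul stops. A lie on the final stack would spoil at least $l+1$ blocks, so his result is correct.

Call the blocks of the final stack *permanent*. Let $a^*$ be $n$ minus the total length of the permanent blocks pushed so far. A permanent block of length at least $b(a^*,\lambda)>0$ decreases $F(a^*,\lambda)$ by at least $k$, by concavity. This pays for the check before it. There are at most $l+1$ other permanent blocks.

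A removed block was pushed with $a\le a^*$ and with at least the current $\lambda$. So its length is at most $b(a^*,\lambda)+1$, while its removal decreases $F(a^*,\lambda)$ by $b(a^*,\lambda)$. Counting the checks before its push and before its removal, each failure costs at most $2k+1$ beyond the decrease of $F$. The total is at most
$$n+F(n,l)+k(l+1)+(2k+1)l,$$
which proves the upper bound.

### 3.2 Descending the Tree

For the lower bound, let $t$ be the largest even integer not exceeding $(n/l)^{1/24}$. If $t$ is bounded in terms of $k$, the claim follows from $Q_k(n,l)\ge n$. Otherwise we use the function of Section 2 on the tree of height $\lfloor n/w\rfloor$.

For a set $Y$ of inputs of one argument, take those inputs whose labels on the path to $v$ all point towards $v$. Let $Y|v\subset X_v$ be the set of their restrictions to the subtree of $v$.

Carole maintains an internal node $v$. Its owner is the *speaker*, and the other arguments are *listeners*. For each argument $i$ she maintains the following data.

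- A set $R_i$ of inputs. After each answer she deletes the inputs which contradict it.
- A debt $r_i$, a counter $d_i$ and a *flag* $g_i\in\{0,1\}$. We put $e_i=d_i+g_i$.
- A set $A_i\subset X_v$, a number $\theta_i\in(0,1]$, and for each $x\in A_i$ a submeasure $\varphi_x$ on the inputs of $i$. We require that $\varphi_x(Y)=0$ unless $x\in Y|v$, and that $\varphi_x(R_i)\ge\theta_i$ on arrival at $v$.

The *plain* choice is $\theta_i=1$, with $\varphi_x(Y)=1$ exactly when $x\in Y|v$. Other choices will serve to remember subtrees which Carole may enter by lying. The letters $A,r,d,g,e,\rho$ without an index refer to the speaker.

While she stays at $v$, let $p_i(x)=\varphi_x(R_i)/\theta_i$ on $A_i$ and $p_i=0$ elsewhere. Each listener has a set $E_i$ of excluded messages, and $E$ is their union. For a listener, let $\rho_i$ be the integral of $p_i$ with respect to $\Lambda^{r_i}_{v,E_i}$. For the speaker, let $\sigma_m$ be the integral of its function $p_i$ with respect to $B\mapsto G^r_{vm}(B[m])$, and put $\rho=\frac1M\sum_{m\notin E}\sigma_m$.

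On arrival these integrals are simply the values of the sets $A_i$. By Lemma 3 they are subadditive in $R_i$. With $\eta=2^{-3w}$, Carole preserves the invariant
$$\rho_i+g_i\eta\ge2^{-d_i}(1+\eta).\tag{2}$$
We shall always have $d_i\le2w$, so (2) implies $\rho_i>2^{-e_i}$.

**Opening a node.** On arrival, every listener will have $G_v^{r_i}(A_i)>2^{-J\kappa}$. The speaker will have $d\le w/3$ and will satisfy (2) with $G_v^r(A)$ in place of $\rho$.

A listener is *clean* if $r_i=0$ and $G^0_v(A_i)>1/2$. It gets $E_i=\emptyset$. For any other listener, Carole takes the least $j\ge1$ with $G_v^{r_i}(A_i)>2^{-j\kappa}$. She replaces its debt by $r'$ and takes $E_i$ from Lemma 2(5).

Each listener now gets $(d_i,g_i)=(0,1)$ if its debt is $0$, and $(2,0)$ otherwise. Lemma 2(5,6) gives (2). If some listener was not clean, she increases the speaker's $d$ by one and sets $g=0$. Excluding $E$ decreases $\rho$ by at most $k2^{2s-w}$, so (2) holds for the speaker too.

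**Answering.** Every question has a *preferred* answer. It is arbitrary unless specified in Section 3.4. On a question about $x_i$, Carole increases $d_i$ by one. If her answer is not the preferred one, she sets $g_i=0$.

She chooses the answer which leaves the larger left side in (2). The two possible left sides sum to at least the old one, so (2) is preserved. The number $e_i$ grows by one, unless the flag is lowered from $1$ to $0$, in which case it is unchanged.

**Moving to a son.** To move to $vm$, put $z_i=\rho_i$ for a listener and $z_i=\sigma_m$ for the speaker. Let $A_i'=\{p_i\ge z_i\}$. Replace $A_i$ by $A_i'[m]$ and $\theta_i$ by $z_i\theta_i$. Each new element inherits $\varphi$ from one of its preimages in $A_i'$. The speaker's new set has $G^r_{vm}$-value at least $\sigma_m$. A listener has $\Lambda^{r_i}_{v,E_i}(A_i')\ge\rho_i$, so Lemma 2 applies to it.

Say that there is an *alarm* if some listener has $e_i\ge s$. Carole moves as soon as one of the following cases occurs. Messages are always chosen outside $E$.

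- **(R)** *There is no alarm, and $\sigma_m>(1-g/4)2^{w-d}$ for some $m$.* She takes this $m$. Note that $\sigma_m>2^{w-e}$.

- **(I1)** *There is no alarm, (R) fails, and $e=2w$.* She takes the $m$ with largest $\sigma_m$, which exceeds $2^{-2w}$.

- **(I2)** *There is an alarm, $e\le w-s/8$, and either equality holds or some listener has $e_i=2w$.* Then $\sum_{m\notin E}\sigma_m>2^{s/8}$. So more than $2^{s/8}-1>k2^{3\kappa}$ messages have $\sigma_m\ge2^{-w}$. By Lemma 2(4), one of them gives every listener a $G^{r_i+D}_{vm}$-value above $1/8$. She takes it. Every listener gets debt $r_i+D$ and $(d_i,g_i)=(4,0)$.

- **(I3)** *There is an alarm and $e>w-s/8$.* Since she has not moved earlier, the alarm has just been raised by one listener $i$, with $e_i=s$, and the inequality in (R) fails for every message. By (2), the $\sigma_m$ other than the largest sum to at least $M2^{-d}\eta$. So two messages have $\sigma_m\ge2^{-5w}$. By Lemma 2(3), one of them gives $i$ a $G^{r_i+D}_{vm}$-value above $2^{-3s/4}$. She takes it. This listener gets debt $r_i+D$ and $(d_i,g_i)=(3s/4+1,0)$.

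Listeners not mentioned keep their debts, counters and flags, and Lemma 2(1) applies to them. Thus every former listener has $d_i\le s$ and satisfies (2) with its new $G$-value in place of $\rho_i$. All new values are at least $2^{-5w}$. Hence the next node can be opened.

### 3.3 Counting the Questions

A *round* consists of the answers at one node, the move, and the next opening. It is *calm* if it uses (R) and all listeners at that opening have debt $0$ both before and after it. Let $a$ be $w$ times the height of $v$, and put
$$\Psi=(\text{number of questions asked})+a-\sum_ie_i-(k+2)\sum_ir_i .$$

**Lemma 4.** *A round which is not calm increases $\Psi$ by at least $k$. A calm round increases it by at least the number of flags lowered in the round. A calm round also increases it by at least $e-w-2$, where $e$ is taken just before the move. This last bound improves to $e-w-1$ if the next speaker's flag is then $1$.*

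*Proof.* An answer increases $\Psi$ by one if it lowers a flag, and leaves it unchanged otherwise. It remains to consider the move and the opening. They decrease $a$ by $w$.

In cases (I1)–(I3), the debts grow by $O(w/\kappa)$ and no $e_i$ grows by more than a constant. The old speaker's $e$ falls to at most $2$. Up to $O(w/\kappa)$, the gain is therefore at least:

- $w$ in (I1);
- $\min(s-s/8,\ 2w-w)$ in (I2);
- $s/4-s/8$ in (I3).

Since $s=t^6$ and $w/\kappa=t^5$, the gain exceeds $k$.

In case (R), replace the old speaker's $e$ by $e-w$. This cancels the decrease of $a$. Now every new listener has $G$-value above $2^{-e_i}$, and so $e_i\ge1$. Opening it has the following effect on $\Psi$.

- If its debt is $0$ before and after, the gain is $e_i-1\ge0$. If it is not clean, its value is at most $1/2$, so the gain is at least $1$.
- If its debt was positive and $j=1$, the debt falls by one. The gain is at least $k+1$.
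- If $j\ge2$, then $e_i>(j-1)\kappa$. The gain is at least $(j-1)\kappa-2-(k+2)(3j-4)\ge k+1$.

The new speaker causes a loss only if some listener is not clean and its own flag is already $0$. The loss is then $1$, and that listener covers it. If instead the opening lowers the speaker's flag, there is no loss, and that listener supplies a gain of at least $1$. All the claims follow. $\square$

### 3.4 Telling a Lie

Carole prepares one possible lie for each argument and prefers the answers which keep it available. Either Paul makes her abandon all $k$ of them, or she uses one.

**Lemma 5.** *Suppose that a node has just been opened, $t^{11}\le b\le t^{13}$, $a\ge2b$, and Carole has a lie left. She can reach another opened node with one of the following outcomes.*

1. *She uses no lie, $a$ falls by at most $(k+2)w$, and $\Psi$ grows by at least $1$.*
2. *She uses no lie, $a$ falls by at most $b+w$, and $\Psi$ grows by at least $k$.*
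3. *She uses one lie, $a$ falls by at most $(k+2)w$, and $\Psi$ grows by at least $b-(k+3)w$.*

*Proof.* She plays $h=\lceil b/w\rceil$ rounds. If one of the first $k+2$ rounds increases $\Psi$, she stops after it with outcome 1.

If the first two rounds do not increase $\Psi$, they are calm and lower no flag. So at the start of round 3 all debts are $0$, all flags are $1$, and $E=\emptyset$. The same holds at later starts as long as $\Psi$ has not grown. At the start of round 3 she returns to the plain choice of all $\varphi_x$ and $\theta_i$, which changes no $\rho_i$.

*Preparing the lies.* Each argument $i$ is the speaker in one of the rounds $3,\dots,k+2$. Case (R) cannot occur with $d<w$. So, unless that round increases $\Psi$, it contains a question which raises $d$ to $w$ while $g=1$. Carole answers this question by a special rule.

Let $W$ be $\sum_m\sigma_m$ before the answer, and let $W_0,W_1$ be its values after the two possible answers. By (2),
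$$W_0+W_1\ge W\ge2(1+\eta)-M\eta .$$
If one of $W_0,W_1$ is at least $1+\eta$, she gives that answer and lowers the flag. Then (2) holds and $\Psi$ grows.

Otherwise both exceed $1+\eta-M\eta$. Either answer then preserves (2) with the flag kept at $1$, and she keeps it. If one answer does not bring about (R), she gives it. The round then fails to be calm, lowers a flag, or ends with $e\ge w+2$. In each case $\Psi$ grows by Lemma 4.

In the remaining case, each answer leaves a message with $\sigma>3/4$. The two messages differ, since otherwise
$$W_0+W_1>3/2+(W-1)>2(1+\eta).$$
Call them $m<m'$. She gives the answer for $m$ and moves to $vm$. She puts $u_i=vm'$ and lets $Y_i$ be the set of inputs just deleted from $R_i$. Then
$$G^0_{u_i}(Y_i|u_i)>3/4.$$
From now on she deletes from $Y_i$ the inputs which contradict a new answer. The preferred answer about $x_i$ is one which retains at least half of $G^0_{u_i}(Y_i|u_i)$.

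For each listener $i'$ she modifies this move so as to remember $u_i$. Its new set is the set $T$ given by Lemma 2(2) for $A'_{i'}$. For $y\in T$ and $y'$ in its fibre, choose $x(y,y')\in A'_{i'}$ with these two coordinates. Define
$$\varphi_y(Y)=\bigl\langle\,y'\mapsto\varphi_{x(y,y')}(Y)\,\bigr\rangle_{G^0_{u_i}},\tag{3}$$
where the integrand is $0$ outside the fibre. By Lemma 3 this is a submeasure. It meets our requirements with the new threshold $\min(\rho_{i'}\theta_{i'},2^{-2s})$. Since $G^0_{vm}(T)\ge\rho_{i'}$, Lemma 4 remains valid.

*Using a lie.* If the $h$ rounds increase $\Psi$ by at least $k$, we have outcome 2. Otherwise they are all calm, and some argument $i$ never has its flag lowered. Every answer about $x_i$ after the creation of $Y_i$ was therefore preferred. By the definition of $\Psi$, rounds $3,\dots,h$ contain at most $hw+O(s)\le2b$ questions. Hence
$$G^0_{u_i}(Y_i|u_i)>2^{-2b-1}.\tag{4}$$

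By Lemma 4, each of these rounds ends with $e-w\le k+1$. So each multiplies every threshold by at least $2^{-2s}$. At the end all thresholds are at least $2^{-2sh}\ge2^{-w/4}$. We claim that for every $i'\ne i$,
$$G^0_{u_i}(R_{i'}|u_i)\ge2^{-w/4}.\tag{5}$$

Take any element of the final set $A_{i'}$. Its submeasure gives $R_{i'}$ value at least $2^{-w/4}$. It was formed by the last application of (3) to $i'$, say with node $u$. So the points $y'$ with $\varphi_{x(y,y')}(R_{i'})\ge2^{-w/4}$ form a set of $G^0_u$-value at least $2^{-w/4}$. They all lie in $R_{i'}|u$. Choose one of them and repeat the argument with $\varphi_{x(y,y')}$, which was formed by the previous application of (3). Going back in this way we reach $u_i$, and (5) follows.

Carole now replaces $R_i$ by $Y_i$. The inputs in $Y_i$ contradict exactly one additional answer, so this uses one lie. She moves to $u_i$ and gives every argument $i'$ the set $R_{i'}|u_i$, the plain submeasures and debt $0$.

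Since $k\ge2$, the owner of $u_i$ is not $i$. By (5) it may be given $(d,g)=(w/4+1,0)$. By (4) and (5) the node can be opened, and the resulting debts are $O(b/\kappa)=O(t^8)$. The two sums subtracted in $\Psi$ are then at most $w$ together.

This move increased $a$ by at least $(h-k-2)w$. So $\Psi$ has grown by at least $b-(k+3)w$, which is outcome 3. $\square$

### 3.5 Strategy for Carole

Carole starts at the root with all inputs, the full sets $A_i$, plain submeasures, zero debts and $(d,g)=(0,1)$. By Theorem 1 every set has value $1$. So the root can be opened, and then $\Psi\ge n-w-k$.

Let $\lambda$ be the number of unused lies. While $\lambda\ge1$ and $b=b(a,\lambda)$ lies in $[t^{11},t^{13}]$, she applies Lemma 5. This is allowed because $a=c_\lambda^2b^2/(4k)\ge b^2/(2k)$.

Decreasing $a$ by $\delta\le2b$ decreases $F(a,\lambda)$ by $(k\delta/b)(1+O(1/t))$. Also $w/b\le1/t$. So in the three outcomes $F$ falls by at most
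$$1,\qquad k(1+O(1/t)),\qquad b+1,$$
respectively. In each case $\Psi$ grows by at least $1-O(1/t)$ times the decrease of $F$.

For $\lambda\ge1$ we have $F=c_\lambda^2b/2=2ka/b$, and for $\lambda=0$ we have $F=0$. So when she stops,
$$F\le\max(2l\,t^{11},\ 2kn\,t^{-13})=O(\sqrt{nl}/t).$$
Since $w=O(\sqrt{nl}/t^2)$ and $F(n,l)\ge\sqrt{2knl}$, at that moment
$$\Psi\ge n+F(n,l)(1-O(1/t)).$$

She continues with ordinary rounds, which do not decrease $\Psi$, until she has opened a node of height one. By then at least $\Psi-w$ questions have been asked. By (2), all sets $A_i$ are nonempty and at least two messages have $\sigma_m>0$. So $f$ takes two different values on $R_1\times\dots\times R_k$. Every tuple in this product contradicts at most $l$ answers. Paul has not yet won, and Theorem 2 is proved. $\square$

## 4 Conclusions

For fixed $k\ge2$ and $1\le l=o(n)$, checking each argument separately is optimal in the worst case, including the leading constant of the overhead. This holds even for a function whose lie-free strategy asks about the arguments in a fixed order, that is, a semi-static strategy in the sense of [1].

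The upper bound also gives a constructive form of Conjecture 1 of [1] for each fixed $k$, with any fraction of lies below $1/(3k+1)$. For $k=2$ a better fraction is known [6]. Some dependence on $k$ is necessary, because for the parity of $k$ bits Paul must ask about each argument more than $l$ times.

We have not optimized the exponent $1/24$. Our hard function has messages of about $(n/l)^{5/12}$ bits, so the lower bound does not cover protocols which alternate after every bit. It also does not cover randomized strategies that may fail. The price of a lie in these two settings is left open.
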